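# Optimal spectral-norm distributional stability in sparse Gaussian precision matrix estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** An estimator is distributionally stable if its law is a Lipschitz function of the distribution generating the data. We determine how small the Lipschitz constant can be for an accurate estimator of a sparse precision matrix. Accuracy is required for centered Gaussian distributions on $\mathbb R^n$ whose precision matrix has at most $d$ nonzero entries per row and spectrum in $[1/K,K]$, where $d$ and $K\ge2$ are known. Stability is required for all distributions with a finite mean. With Kantorovich distances on both sides and the spectral norm on matrices, the optimal constant has order $\sqrt d$ for every sample size $N\gtrsim d^2\log n$. The implied constants depend only on $K$. The lower bound covers every estimator with small bias, at every sample size. The upper bound is attained by a sparse, positive definite estimator with spectral error $O(d\sqrt{\log n/N})$, which we do not claim to be efficiently computable. In the Frobenius norm, a convex program comes within a factor $O(\sqrt{\log(en/d)})$ of the lower bound.

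## 1 Introduction

Let $\xi^1,\dots,\xi^N$ be independent observations of a centered random vector in $\mathbb R^n$ with covariance matrix $\Sigma$. In the Gaussian case, the zeros of the precision matrix $\Sigma^{-1}$ encode conditional independence, so one looks for sparse estimates. The best known is the graphical lasso [2],
$$\widetilde S_N:=\arg\min_{S\succ0}\Big(\langle\widetilde\Sigma_N,S\rangle-\log\det S+\lambda\sum_{i,j}|S_{ij}|\Big),\qquad \widetilde\Sigma_N:=\frac1N\sum_{k=1}^N\xi^k{\xi^k}^{\mathsf T}.$$

The data may come from a contaminated distribution $Q$ instead of the intended distribution $P$. Hampel [11] asked that the law of an estimator then change only slightly, uniformly in $N$. Guo and Xu [10] and Wang, Xu and Ma [22] strengthened this requirement to a Lipschitz bound. For the graphical lasso, Chen, Xu and Zähle [8, Theorem 5.3] proved
$$\mathsf d_{\rm K}\big(\mathbb P^P\circ\widetilde S_N^{-1},\mathbb P^Q\circ\widetilde S_N^{-1}\big)\le2(n/\lambda)^2\,\mathsf d_2(P,Q).\tag{1}$$
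Here $\mathsf d_{\rm K}$ is the Kantorovich metric for the Frobenius norm and $\mathsf d_2$ is the second order Fortet–Mourier metric.

The bound (1) is uniform in $N$ if $\lambda$ is fixed, but then the estimator is inconsistent: for $n=1$ it converges to $1/(\Sigma+\lambda)$. (The second half of [8, Theorem 5.3] names $\Sigma^{-1}$ as the limit, but its proof concerns the penalized population minimizer.) With the usual choice $\lambda\asymp\sqrt{\log n/N}$, the constant in (1) has order $n^2N/\log n$. This leaves a basic question open: how stable can an *accurate* estimator of a sparse precision matrix be?

Let $\mathcal S$ be the set of symmetric $n\times n$ matrices with at most $d$ nonzero entries per row and spectrum in $[1/K,K]$, where $K\ge2$. For $S\in\mathcal S$ let $P_S:=\mathrm N(0,S^{-1})$. Let $\mathsf d_{\rm sp}$ be the Kantorovich metric for the spectral norm $\|\cdot\|_2$, and $\mathsf d_1$ the Kantorovich metric on $\mathbb R^n$. Given $d$ and $K$, we construct a sparse, positive definite estimator $\widehat T_N$ such that
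$$\mathsf d_{\rm sp}\big(\mathbb P^P\circ\widehat T_N^{-1},\mathbb P^Q\circ\widehat T_N^{-1}\big)\le C\sqrt d\;\mathsf d_1(P,Q)\tag{2}$$
for all $N$ and all $P,Q$ with finite means. The constant $C$ depends only on $K$. If $N\gtrsim d^2\log n$ and $S\in\mathcal S$, then also
$$\mathbb E^Q\|\widehat T_N-S\|_2\le Cd\sqrt{\frac{\log n}N}+C\sqrt d\;\mathsf d_1(P_S,Q).\tag{3}$$
Conversely, every estimator whose mean spectral error on $\mathcal S$ is at most $1/20$ needs a constant of at least $\sqrt d/7$ in (2). Thus the row sparsity determines the order of the optimal constant, while the dimension and the sample size drop out.

The first term in (3) is the minimax rate in the high-dimensional regime of Cai, Liu and Zhou [6, Theorem 5], whose least favorable matrices are small sparse perturbations of the identity. In that regime, optimal stability therefore costs nothing in the rate. No irrepresentability condition [20] is needed.

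We add two complements.

- If $\mathsf d_1$ is replaced by the metric $\mathsf d_2$ of (1), the optimal constant has order $\sqrt{d/n}$, again for $N\gtrsim d^2\log n$. The estimator attaining it has an additional error of at most $e^{-n}/10$.
- For the Frobenius norm, a convex program has $\mathsf d_1$-constant $C\sqrt{d\log(en/d)}$. Its error on the Gaussian model is at most $C\sqrt{nd\log(en/d)/N}$, for every $N$.

The closest earlier results concern other notions of stability. Chakraborty, Luo and Barber [7] study the effect of replacing one observation. For an $s$-sparse mean of bounded data they find a sharp threshold of order $\sqrt s/N$, attained by data-driven soft thresholding. Our thresholding map is a row-wise relative of theirs. Iverson, Kamath, Mouzakis and Smith [14] bound the empirical sensitivity of Gaussian mean estimators. He and Simpson [13] show that the gross-error sensitivity of locally linear functionals grows like the square root of the dimension. Estimation error under Wasserstein contamination is studied in [23], but an error bound does not give (2) for small $\mathsf d_1(P,Q)$.

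Our lower bound goes through Hampel's local-shift sensitivity [12]. It uses the integration by parts behind the Wasserstein–Cramér–Rao inequality [16, 9], and averages over a random matrix prior to allow for bias.

Section 2 fixes notation and Section 3 gives the lower bound. Section 4 studies the fixed-point problem and the convex program that define our estimators. Section 5 contains the stability theorems, Section 6 gives two applications, and Section 7 lists open questions. Auxiliary results are in Appendix A and proofs are in Appendix B.

## 2 Basic notation

Throughout, $n\ge2$, $1\le d\le n$ and $K\ge2$. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $K$ and may change from line to line.

We write $\mathbb S^n$ for the symmetric $n\times n$ matrices. The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm, and $\|\cdot\|_\infty$ the largest absolute entry. The $i$-th row of $B$, viewed as a vector, is $B_i$, and $r(B):=(\|B_i\|)_{i\le n}$. A vector is *$m$-sparse* if it has at most $m$ nonzero entries, and a matrix is $m$-sparse if all its rows are. Set
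$$|v|_d:=\max_{|J|\le d}\|v_J\|,\qquad\|B\|_\star:=\big|(|B_i|_d)_{i\le n}\big|_d .$$
So $\|B\|_\star$ is the largest Euclidean norm obtained by choosing $d$ rows and $d$ entries in each. It is a norm, and it is monotone in the absolute values of the entries. Put $\operatorname{soft}(s,\tau):=\operatorname{sign}(s)(|s|-\tau)_+$.

For $p\in\{1,2\}$, let $\mathscr P_p$ be the set of distributions on $\mathbb R^n$ with finite $p$-th moment, and let $L_p(x,y):=\max\{1,\|x\|,\|y\|\}^{p-1}$. The Fortet–Mourier metric is
$$\mathsf d_p(P,Q):=\sup\Big\{\Big|\int f\,\mathrm d(P-Q)\Big|:\ |f(x)-f(y)|\le L_p(x,y)\|x-y\|\text{ for all }x,y\Big\}.$$
The metrics $\mathsf d_{\rm K}$ and $\mathsf d_{\rm sp}$ are the analogues of $\mathsf d_1$ on $(\mathbb S^n,\|\cdot\|)$ and $(\mathbb S^n,\|\cdot\|_2)$. Note that $\mathsf d_{\rm sp}\le\mathsf d_{\rm K}$.

The sample space is $\Omega:=(\mathbb R^n)^N$, with the measures $\mathbb P^Q:=Q^{\otimes N}$. We write $\mathbb P^S$ and $\mathbb E^S$ when $Q=P_S$. An estimator is a Borel map $\Omega\to\mathbb S^n$. For $\boldsymbol x,\boldsymbol x'\in\Omega$, set
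$$\widehat E_{\boldsymbol x}f:=\frac1N\sum_kf(x^k),\qquad E_Sf:=\int f\,\mathrm dP_S,\qquad\varrho(\boldsymbol x,\boldsymbol x'):=\frac1N\sum_k\|x^k-x'^k\|.$$
For any matrix $B$, the triangle inequality gives
$$u_i:=\frac1N\sum_k|B_i^{\mathsf T}(x^k-x'^k)|\quad\Longrightarrow\quad\|u\|\le\|B\|_2\,\varrho(\boldsymbol x,\boldsymbol x').\tag{4}$$

## 3 A lower bound for general estimators

The following theorem assumes stability only when one of the two distributions belongs to the model.

**Theorem 3.1.** *Let $N\ge1$ and $p\in\{1,2\}$. Let $T$ be an estimator with $\mathbb E^S\|T\|<\infty$ and*
$$\|\mathbb E^S[T]-S\|\le\sqrt n/20\qquad\text{for all }S\in\mathcal S.\tag{5}$$
*Suppose that*
$$\mathsf d_{\rm sp}(\mathbb P^S\circ T^{-1},\mathbb P^Q\circ T^{-1})\le L\,\mathsf d_p(P_S,Q)$$
*for all $S\in\mathcal S$ and all $Q$ with a bounded density with respect to $P_S$. Then $L\ge\sqrt d/7$ if $p=1$, and $L\ge\frac1{10}\sqrt{d/n}$ if $p=2$.*

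Condition (5) holds whenever $\mathbb E^S\|T-S\|_2\le1/20$ on $\mathcal S$. A condition on this scale is necessary, since the constant estimator $I$ has $L=0$ and bias at most $K\sqrt n$.

The factor $\sqrt d$ does not come from the target itself, which is Lipschitz on the model with a constant depending only on $K$.

**Proposition 3.1.** *For $S,S'\in\mathcal S$ we have $\|S-S'\|\le\sqrt{2\pi}\,K^{5/2}\,\mathsf d_1(P_S,P_{S'})$.*

For upper bounds we use the following known criterion; compare [10] and [8, Theorem 3.1].

**Proposition 3.2.** *If $T:(\Omega,\varrho)\to(\mathbb S^n,\|\cdot\|_2)$ is $L$-Lipschitz, then*
$$\mathsf d_{\rm sp}(\mathbb P^P\circ T^{-1},\mathbb P^Q\circ T^{-1})\le L\,\mathsf d_1(P,Q)\qquad\text{for all }P,Q\in\mathscr P_1.$$
*The same holds with $\|\cdot\|$ and $\mathsf d_{\rm K}$.*

## 4 The problems underlying the estimators

### 4.1 Formulation of a fixed-point problem

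If $\xi\sim P_S$, then $S\xi$ has covariance matrix $S$. This suggests the Newton–Schulz step $S\mapsto2S-S\widetilde\Sigma_NS$, which is also used to de-sparsify the graphical lasso [15]. That step is quadratic in the data, so it is not Lipschitz. We replace the second moments by trigonometric moments, as in covariance estimation from characteristic functions [3].

For $S\in\mathbb S^n$, $x\in\mathbb R^n$ and $y:=Sx$, define
$$\psi_{ij}(S,x):=a_{ij}\cos y_i\cos y_j-b_{ij}\sin y_i\sin y_j,$$
where
$$a_{ij}:=e^{(S_{ii}+S_{jj})/2}\sinh S_{ij},\qquad b_{ij}:=e^{(S_{ii}+S_{jj})/2}\cosh S_{ij}.$$
Let $S^*\in\mathcal S$, $\Sigma:=(S^*)^{-1}$ and $D:=S-S^*$. The Gaussian characteristic function gives
$$E_{S^*}\psi_{ij}(S,\cdot)=-e^{-(G_{ii}+G_{jj})/2}\sinh G_{ij},\qquad G:=S\Sigma S-S=D+D\Sigma D.\tag{6}$$
Hence $S+E_{S^*}\psi(S,\cdot)$ equals $S^*$ up to terms of second order in $D$.

To enforce sparsity, define for $B\in\mathbb S^n$
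$$\tau_i(B):=\frac1{\sqrt d}\min_{v\ d\text{-sparse}}|B_i-v|_d,\qquad R(B)_{ij}:=\operatorname{soft}\big(B_{ij},\max\{\tau_i(B),\tau_j(B)\}\big).$$
The fixed-point problem for the sample $\boldsymbol x$ is
$$S=R(H_{\boldsymbol x}(S)),\qquad H_{\boldsymbol x}(S):=S+\widehat E_{\boldsymbol x}\psi(S,\cdot).\tag{7}$$

Fix $\theta\in(0,1/(24K)]$. Let $\mathcal V$ be the set of $4d$-sparse vectors of norm at most $1$, and $\mathcal T$ the set of $8d$-sparse vectors of norm at most $4K$. We call $\boldsymbol x$ *typical for* $S^*\in\mathcal S$ if the following hold for all $i,j$, both signs, all $v\in\mathcal V$ and all $t\in\mathcal T$:

- **(T1)** $\big|(\widehat E_{\boldsymbol x}-E_{S^*})\cos((S_i^*\pm S_j^*)^{\mathsf T}x)\big|\le\theta^2/d$.
- **(T2)** $\big|(\widehat E_{\boldsymbol x}-E_{S^*})f\big|\le\theta^2/\sqrt d$ for $f(x)=e^{\mathrm it^{\mathsf T}x}$ and for $f(x)=(v^{\mathsf T}x)e^{\mathrm it^{\mathsf T}x}$.
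- **(T3)** $\widehat E_{\boldsymbol x}(v^{\mathsf T}x)^2\le4K$ and $\widehat E_{\boldsymbol x}(|v^{\mathsf T}x|-1/\theta)_+^2\le9K^2\theta^2$.

**Proposition 4.1.** *There are $C',c'>0$, depending only on $K$ and $\theta$, with the following property. If $N\ge C'd^2\log n$ and $S^*\in\mathcal S$, then the sample is typical for $S^*$ with $\mathbb P^{S^*}$-probability at least $1-e^{-c'N/d^2}$.*

### 4.2 Lipschitz continuity of the fixed point

Set
$$\varepsilon:=\theta^4/\sqrt d,\qquad\mathcal B(S^*):=\{S\in\mathbb S^n:\ S\text{ is }2d\text{-sparse},\ \|S-S^*\|_\star\le\theta\}.$$
The next proposition is the central estimate. The order of $\varepsilon$ matters, because switching the estimator off at distance $\varepsilon$ from the typical samples will add a multiple of $1/\varepsilon$ to its Lipschitz constant.

**Proposition 4.2.** *Let $\boldsymbol x$ be typical for $S^*$, and let $\boldsymbol x'$ be any sample with $\varrho(\boldsymbol x,\boldsymbol x')\le\varepsilon$. Then*
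$$\|H_{\boldsymbol x'}(S')-H_{\boldsymbol x'}(S'')\|_\star\le C\theta\,\|S'-S''\|_\star\qquad\text{for all }S',S''\in\mathcal B(S^*),$$
*where $C$ does not depend on $\theta$.*

Let $\mathcal G$ be the set of samples that are typical for at least one element of $\mathcal S$. Let $\mathcal O:=\{\boldsymbol x:\varrho(\boldsymbol x,\mathcal G)<\varepsilon\}$, where the distance to the empty set is infinite.

**Theorem 4.1.** *There is $\theta=\theta(K)$ for which a single map $S^\sharp:\mathcal O\to\mathbb S^n$ has the following properties. Whenever $\boldsymbol x$ is typical for $S^*$, and $\boldsymbol x',\boldsymbol x''$ are at distance less than $\varepsilon$ from $\boldsymbol x$:*

*(a) $S^\sharp(\boldsymbol x')$ is the unique fixed point of $R\circ H_{\boldsymbol x'}$ in $\mathcal B(S^*)$;*

*(b) $\|S^\sharp(\boldsymbol x')-S^\sharp(\boldsymbol x'')\|_\star\le C\sqrt d\,\varrho(\boldsymbol x',\boldsymbol x'')$;*

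*(c) $\|S^\sharp(\boldsymbol x)-S^*\|_\infty\le4\|\widehat E_{\boldsymbol x}\psi(S^*,\cdot)\|_\infty$.*

From now on $\theta$ has this value. Then $\mathcal G$ and $S^\sharp$ depend only on $(n,d,K,N)$.

### 4.3 A convex optimization problem

Let $\mathcal W$ be the set of symmetric matrices with entries in $[0,1]$ and row sums at most $d$. Define
$$\alpha:=1-\frac1{2\log(en/d)},\qquad\Gamma(S):=\min_{w\in\mathcal W}\sum_{i,j}\frac{S_{ij}^2}{w_{ij}^\alpha},\qquad\|A\|_\circ^2:=\max_{w\in\mathcal W}\sum_{i,j}w_{ij}^\alpha A_{ij}^2,$$
with $0/0:=0$ and $s/0:=\infty$ for $s>0$. Then $\Gamma(S)\ge\|S\|^2$, with equality for $d$-sparse $S\in\mathbb S^n$. For $A\in\mathbb S^n$, consider
$$\min_{K^{-1}I\preceq S\preceq KI}\ \langle A,S\rangle-\log\det S+\frac1{4K^2}\big(\Gamma(S)-\|S\|^2\big).\tag{8}$$

With $\alpha=1$, the function $\Gamma$ would be a perspective relaxation of the degree constraint, akin to the squared $k$-support norm [1, 19]. Lowering $\alpha$ adapts the classical device of replacing $\ell_1$ by a nearby uniformly convex norm [18]. The spectral constraint makes the log-determinant absorb the concave term, as in Loh and Wainwright [17].

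**Theorem 4.2.** *Problem (8) is strictly convex and has a unique minimizer $\Phi(A)$. For all $A,A'\in\mathbb S^n$ and $S\in\mathcal S$,*
$$\|\Phi(A)-\Phi(A')\|\le4K^2\min\big\{\|A-A'\|,\ \sqrt{\log(en/d)}\,\|A-A'\|_\circ\big\},\tag{9}$$
$$\|\Phi(A)-S\|\le8K^2\|A-S^{-1}\|_\circ.\tag{10}$$
*In particular, $\Phi(S^{-1})=S$ for every $S\in\mathcal S$.*

## 5 Distributional stability of $\widehat T_N$ and $\widehat U_N$

Choose $\lambda\in[0,1/(8Kd)]$. The value $\lambda=0$ is allowed; a positive value serves only to remove false edges. Put $\chi(\boldsymbol x):=(1-2\varrho(\boldsymbol x,\mathcal G)/\varepsilon)_+$ and define
$$\widehat T_N(\boldsymbol x):=(1-\chi(\boldsymbol x))\,I+\chi(\boldsymbol x)\operatorname{soft}(S^\sharp(\boldsymbol x),\lambda)\qquad\text{for }\boldsymbol x\in\mathcal O,$$
with entrywise thresholding. Outside $\mathcal O$, set $\widehat T_N:=I$. Together with Theorem 3.1, the following is our main result.

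**Theorem 5.1.** *There are constants $C_1,C_2$, depending only on $K$, such that the following hold.*

*(i) For every $N$, all values of $\widehat T_N$ are $2d$-sparse with spectrum in $[1/(2K),2K]$. The map $\widehat T_N$ is $C_1\sqrt d$-Lipschitz from $\varrho$ to $\|\cdot\|_2$, and*
$$\mathsf d_{\rm sp}\big(\mathbb P^P\circ\widehat T_N^{-1},\mathbb P^Q\circ\widehat T_N^{-1}\big)\le C_1\sqrt d\;\mathsf d_1(P,Q)\qquad\text{for all }P,Q\in\mathscr P_1.$$

*(ii) If $N\ge C_2d^2\log n$ and $S\in\mathcal S$, then*
$$\big(\mathbb E^S\|\widehat T_N-S\|_2^2\big)^{1/2}\le C_1d\big(\lambda+\sqrt{\log n/N}\big).$$

*(iii) Let $\delta\in(0,1)$, $N\ge C_2d^2\log(n/\delta)$ and $S\in\mathcal S$. Then $\eta:=C_1\sqrt{\log(n/\delta)/N}$ is at most $1/(8Kd)$. With $\mathbb P^S$-probability at least $1-\delta$, we have $\|\widehat T_N-S\|_\infty\le\lambda+\eta$ and, if $\lambda\ge\eta$, the support of $\widehat T_N$ is contained in that of $S$.*

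For $\lambda=0$, parts (i) and (ii) give (3), because $B\mapsto\|B-S\|_2$ is $1$-Lipschitz.

The second estimator is $\widehat U_N:=\Phi(\widehat A_N)$, where
$$(\widehat A_N)_{ij}:=\frac K2\log\frac{\varphi_{ij}^-}{\varphi_{ij}^+},\qquad\varphi_{ij}^\pm(\boldsymbol x):=\max\Big\{e^{-2},\ \widehat E_{\boldsymbol x}\cos\frac{x_i\pm x_j}{\sqrt K}\Big\}.$$
It is positive definite but need not be exactly sparse.

**Theorem 5.2.** *For all $N\ge1$, $P,Q\in\mathscr P_1$ and $S\in\mathcal S$,*
$$\mathsf d_{\rm K}\big(\mathbb P^P\circ\widehat U_N^{-1},\mathbb P^Q\circ\widehat U_N^{-1}\big)\le84K^{5/2}\sqrt{d\log(en/d)}\;\mathsf d_1(P,Q),$$
$$\big(\mathbb E^S\|\widehat U_N-S\|^2\big)^{1/2}\le237K^3\sqrt{nd\log(en/d)/N}.$$

So $\widehat U_N$ satisfies (5) as soon as $N\ge Cd\log(en/d)$. By Theorem 3.1, its stability constant is then optimal up to a factor $C\sqrt{\log(en/d)}$. When $d$ is proportional to $n$, the optimal order for $\mathsf d_{\rm K}$ is therefore $\sqrt n$.

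To pass to the metric $\mathsf d_2$, we collapse observations near the origin. For $\rho>0$ let $\pi(0):=0$ and
$$\pi(x):=\min\{1,\,2(1-\rho/\|x\|)_+\}\,x\qquad(x\ne0).$$

**Proposition 5.1.** *There is $c_0=c_0(K)>0$ with the following property. Take $\rho=c_0\sqrt n$ and apply $\pi$ to each observation before computing $\widehat T_N$ or $\widehat U_N$. Then the distributional bounds of Theorems 5.1(i) and 5.2 hold for all $P,Q\in\mathscr P_2$ with $\mathsf d_1(P,Q)$ replaced by $2\,\mathsf d_2(P,Q)/(c_0\sqrt n)$. For $S\in\mathcal S$, the mean errors $\mathbb E^S\|\widehat T_N-S\|_2$ and $\mathbb E^S\|\widehat U_N-S\|$ increase by at most $e^{-n}/10$.*

Let $L_p^*$ be the infimum of all $L$ for which some estimator $T$ satisfies $\sup_{S\in\mathcal S}\mathbb E^S\|T-S\|_2\le1/20$ and
$$\mathsf d_{\rm sp}(\mathbb P^P\circ T^{-1},\mathbb P^Q\circ T^{-1})\le L\,\mathsf d_p(P,Q)\qquad\text{for all }P,Q\in\mathscr P_p.$$
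Theorem 3.1, Theorem 5.1 with $\lambda=0$, and Proposition 5.1 give its order.

**Corollary 5.1.** *If $N\ge Cd^2\log n$, then*
$$\tfrac17\sqrt d\le L_1^*\le C\sqrt d,\qquad\tfrac1{10}\sqrt{d/n}\le L_2^*\le C\sqrt{d/n}.$$

## 6 Applications

### 6.1 Gaussian graphical model selection

Let $S$, $\delta$, $N$ and $\eta$ be as in Theorem 5.1(iii), and take $\lambda=\eta$. If all nonzero entries of $S$ exceed $2\eta$ in absolute value, then $\widehat T_N$ has exactly the support of $S$ with $\mathbb P^S$-probability at least $1-\delta$.

Now let the data come from any $Q$ with $\mathsf d_1(P_S,Q)\le\epsilon$, and take $\lambda=0$. Couple the sample to a sample from $P_S$ so that $\mathbb E\varrho\le\epsilon$. By Markov's inequality and Theorem 5.1(i) and (iii),
$$\|\widehat T_N-S\|_\infty\le\bar\eta:=\eta+C_1\sqrt d\,\epsilon/\delta$$
with $\mathbb P^Q$-probability at least $1-2\delta$. On this event, thresholding at $\bar\eta$ recovers the graph if all nonzero entries of $S$ exceed $2\bar\eta$ in absolute value.

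### 6.2 Non-Gaussian target distributions

The map $\Phi$ can also be applied to $\widetilde\Sigma_N$. By [8, Theorem 5.1], the laws of $\widetilde\Sigma_N$ under $P,Q\in\mathscr P_2$ are at $\mathsf d_{\rm K}$-distance at most $2\,\mathsf d_2(P,Q)$. So (9) gives, for $\widetilde U_N:=\Phi(\widetilde\Sigma_N)$,
$$\mathsf d_{\rm K}\big(\mathbb P^P\circ\widetilde U_N^{-1},\mathbb P^Q\circ\widetilde U_N^{-1}\big)\le8K^2\,\mathsf d_2(P,Q).$$
If $P$ is centered and its precision matrix $\Sigma_P^{-1}$ lies in $\mathcal S$, then also
$$\mathbb E^Q\|\widetilde U_N-\Sigma_P^{-1}\|\le8K^2\,\mathsf d_2(P,Q)+4K^2\,\mathbb E^P\|\widetilde\Sigma_N-\Sigma_P\|.$$
The last term tends to zero as $N\to\infty$. Knowing $d$ and $K$ thus lets one replace the constant in (1) by $8K^2$ and obtain consistency, without Gaussianity.

## 7 Concluding remarks

Several questions remain open. We do not know whether the factor $\sqrt{\log(en/d)}$ in Theorem 5.2 is necessary for the Frobenius norm. The definition of $\widehat T_N$ involves the distance to $\mathcal G$, and we do not know whether an efficiently computable estimator has all the properties in Theorem 5.1. Both estimators use $d$ and $K$, and we have not optimized the dependence on $K$.

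## Appendix A: Auxiliary results

### A.1 The norm $\|\cdot\|_\star$ and the map $R$

**Lemma A.1.** *Let $B\in\mathbb R^{n\times n}$, and let $u,v$ be nonnegative vectors.*

*(a) $\|B\|_\infty\le\|B\|_\star\le\min\{|r(B)|_d,\ d\|B\|_\infty\}$.*

*(b) If $|B_{ij}|\le u_iv_j$ for all $i,j$, then $\|B\|_\star\le|u|_d|v|_d$. If $|B_{ij}|\le u_i+u_j$ for all $i,j$, then $\|B\|_\star\le2\sqrt d\,|u|_d$.*

*(c) If $B$ is symmetric and $4d$-sparse, then $|r(B)|_d\le2\|B\|_\star$ and $\|B\|_2\le3|r(B)|_d$.*

*Proof.* Parts (a) and (b) follow from the definition. In (c) we have $\|B_i\|\le2|B_i|_d$, which gives the first inequality.

For the second, write $B=B'+B''$, where $B'$ keeps the $d$ rows of largest norm. Then $\|B'\|_2\le|r(B)|_d$. Every row of $B''$ has norm at most $|r(B)|_d/\sqrt d$, and every column has at most $4d$ nonzero entries. Hence
$$\|B''x\|^2\le\frac{|r(B)|_d^2}d\sum_i\sum_{j:B''_{ij}\ne0}x_j^2\le4|r(B)|_d^2\|x\|^2.\qquad\square$$

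**Lemma A.2.** *For $B,B'\in\mathbb S^n$, the matrix $R(B)$ is symmetric and $2d$-sparse, and $\|R(B)-R(B')\|_\star\le3\|B-B'\|_\star$. If $S\in\mathbb S^n$ is $d$-sparse, then $\|R(B)-S\|_\infty\le2\|B-S\|_\infty$; in particular $R(S)=S$.*

*Proof.* Suppose $2d$ entries of $B_i$ exceed $\tau_i(B)$ in absolute value. Then $d$ of them lie outside the support of a minimizer $v$ in the definition of $\tau_i(B)$. This gives $|B_i-v|_d>\sqrt d\,\tau_i(B)$, a contradiction.

Since $\sqrt d\,\tau_i$ is a distance to a set, $|\tau_i(B)-\tau_i(B')|\le u_i:=|B_i-B_i'|_d/\sqrt d$. Therefore
$$|R(B)_{ij}-R(B')_{ij}|\le|B_{ij}-B'_{ij}|+u_i+u_j,$$
and Lemma A.1(b) gives the Lipschitz bound. Finally, the choice $v=S_i$ shows that $\tau_i(B)\le\|B-S\|_\infty$, which gives the last claim. $\square$

### A.2 Standard inequalities

We use the following facts from [5, 21]. Let $Z$ be a Gaussian vector with covariance at most $KI$, and let $f$ be $L$-Lipschitz. Then
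$$\operatorname{Var}f(Z)\le KL^2,\qquad\mathbb P(f(Z)>\mathbb Ef(Z)+s)\le e^{-s^2/(2KL^2)}.$$
Let $\bar Y$ be the average of $N$ independent copies of a real variable $Y$. If $|Y|\le1$, then $\mathbb P(|\bar Y-\mathbb EY|>s)\le2e^{-Ns^2/2}$. If $|Y|$ is dominated by the modulus of a centered Gaussian variable of variance at most $K$, the same probability is at most $2e^{-cNs^2}$. For $\kappa\le1$, the unit ball of $\mathbb R^m$ has a $\kappa$-net with at most $(3/\kappa)^m$ points.

We also use Bonami's two-point inequality [4]: for $1\le q\le2$ and real $s,s'$,
$$\Big(\frac{s+s'}2\Big)^2+(q-1)\Big(\frac{s-s'}2\Big)^2\le\Big(\frac{|s|^q+|s'|^q}2\Big)^{2/q}.\tag{11}$$

## Appendix B: Proofs

### B.1 Proof of Theorem 3.1

Let $m:=d\lfloor n/d\rfloor\ge n/2$, and split $\{1,\dots,m\}$ into blocks of size $d$. Let $V\subseteq\mathbb S^n$ be the space of matrices supported on the corresponding diagonal blocks. The orthogonal projection $\Pi$ onto $V$ does not increase the spectral norm.

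The set $\{S\in I+V:\|S-I\|_2<1/2\}$ is open in $I+V$ and contained in $\mathcal S$. On this set the measures $\mathbb P^S$ form an exponential family under which $T$ is integrable. Hence $g(S):=\mathbb E^S[\Pi T]$ is smooth there and can be differentiated under the integral.

*Step 1: the influence function is Lipschitz.* Fix $S\in I+V$ with $\|S-I\|_2\le1/3$. Put $\Sigma:=S^{-1}$, so that $\|\Sigma\|_2\le3/2$, and define
$$F(x):=\sum_{k=1}^N\mathbb E^S[\Pi T\mid\xi^k=x].$$
Let $x,y$ be Lebesgue points of $F$, and let $\nu_x,\nu_y$ be the uniform distributions on the balls of radius $h$ around them. For small $t>0$, the measure $Q:=P_S+t(\nu_x-\nu_y)$ is a distribution with bounded density with respect to $P_S$. Expanding $Q^{\otimes N}$ gives
$$\mathbb E^Q[\Pi T]-g(S)=t\int F\,\mathrm d(\nu_x-\nu_y)+O(t^2).$$
For unit vectors $v$, the functions $B\mapsto v^{\mathsf T}(\Pi B)v$ are $1$-Lipschitz for $\|\cdot\|_2$. So the left side has spectral norm at most
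$$L\,\mathsf d_p(P_S,Q)\le Lt\,(L_p(x,y)+h)\|x-y\|.$$
Divide by $t$, let $t\to0$, and then let $h\to0$. This yields $\|F(x)-F(y)\|_2\le L\,L_p(x,y)\|x-y\|$. Thus $F$ has a locally Lipschitz version of polynomial growth, and
$$\|\partial_jF(x)\|_2\le L\max\{1,\|x\|\}^{p-1}\quad\text{almost everywhere}.\tag{12}$$

*Step 2: an upper bound for a trace.* Let $\xi\sim P_S$. For $B\in V$, differentiating the likelihood and then integrating by parts gives
$$g'(S)[B]=-\tfrac12\mathbb E\big[F(\xi)(\xi^{\mathsf T}B\xi-\operatorname{tr}B\Sigma)\big]=-\tfrac12\sum_j\mathbb E\big[\partial_jF(\xi)\,(\Sigma B\xi)_j\big].$$
Let $\Lambda:V\to V$ be linear with $\|\Lambda B\|_2\le\|B\|_2/3$ for all $B$. If $\ell$ is a linear form on $V$ and $M\in V$, the operator $B\mapsto\ell(B)M$ has trace $\ell(M)$. Therefore
$$\operatorname{tr}_V(\Lambda\circ g'(S))=-\tfrac12\sum_{j\le m}\mathbb E\big[\big(\Sigma\,\Lambda(\partial_jF(\xi))\,\xi\big)_j\big].$$
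The matrices here are block diagonal. So in the $j$-th term, the last factor $\xi$ can be replaced by its restriction to the block containing $j$, whose mean squared norm is at most $3d/2$. Put $\omega_p^2:=\mathbb E\max\{1,\|\xi\|\}^{2p-2}$. By (12) and the Cauchy–Schwarz inequality,
$$\big|\operatorname{tr}_V(\Lambda\circ g'(S))\big|\le\tfrac14\,mL\,\omega_p\sqrt{3d/2}.\tag{13}$$
Here $\omega_1=1$ and $\omega_2^2\le1+3n/2\le2n$.

*Step 3: averaging over a prior.* Let $Z$ be a centered Gaussian element of $V$ whose covariance is $2/(d+1)$ times the identity. Its blocks are independent GOE matrices with off-diagonal variance $1/(d+1)$. Wick's formula gives
$$\mathbb E\operatorname{tr}Z^2=m,\qquad\mathbb E\operatorname{tr}Z^4=m\,\frac{2d^2+5d+5}{(d+1)^2}\le3m.$$
Set $S(Z):=I+\frac13\sin Z$. Its derivative is
$$\Lambda_ZB=\tfrac13\operatorname{Re}\int_0^1e^{\mathrm isZ}Be^{\mathrm i(1-s)Z}\,\mathrm ds,$$
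which satisfies the assumption of Step 2.

Since $s\sin s\ge s^2-s^4/6$ for all real $s$, we have $\mathbb E\langle S(Z),Z\rangle\ge m/6$. By (5),
$$\mathbb E\langle g(S(Z)),Z\rangle\ge\frac m6-\frac{\sqrt{nm}}{20}\ge\frac m{11}.$$
The map $Z\mapsto g(S(Z))$ has a bounded derivative. By Gaussian integration by parts, the left side equals
$$\frac2{d+1}\,\mathbb E\operatorname{tr}_V\big(g'(S(Z))\circ\Lambda_Z\big).$$
With cyclicity of the trace and (13), we obtain
$$L\,(2n)^{(p-1)/2}\ge\frac2{11}\sqrt{\frac{2d}3}>0.148\sqrt d.$$
Both assertions follow. $\square$

### B.2 Proofs of Propositions 3.1 and 3.2

By Kantorovich–Rubinstein duality, any $P,Q\in\mathscr P_1$ have a coupling $(\xi,\xi')$ with $\mathbb E\|\xi-\xi'\|=\mathsf d_1(P,Q)$. Taking $N$ independent copies of it proves Proposition 3.2.

For Proposition 3.1, take such a coupling of $P_S$ and $P_{S'}$, with covariances $\Sigma$ and $\Sigma'$. Let $(v_i)$ be an orthonormal eigenbasis of $\Sigma-\Sigma'$, with eigenvalues $\mu_i$. Then
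$$\mathbb E|v_i^{\mathsf T}(\xi-\xi')|\ge\sqrt{2/\pi}\,\Big|\sqrt{v_i^{\mathsf T}\Sigma v_i}-\sqrt{v_i^{\mathsf T}\Sigma'v_i}\Big|\ge\frac{|\mu_i|}{\sqrt{2\pi K}}.$$
The vector of left sides has norm at most $\mathbb E\|\xi-\xi'\|$. So $\|\Sigma-\Sigma'\|\le\sqrt{2\pi K}\,\mathsf d_1(P_S,P_{S'})$. Now use $S-S'=S(\Sigma'-\Sigma)S'$. $\square$

### B.3 Proof of Proposition 4.1

Let $\kappa:=c_1\theta^2/\sqrt d$, where $c_1\le1/4$ is a small constant depending on $K$. Take $\kappa$-nets of $\mathcal V$ and of $\mathcal T$ separately on each maximal support. Then each point differs from a net point by a vector of norm at most $\kappa$ that is $4d$-sparse or $8d$-sparse, respectively. The number of pairs of net points is at most $(Cn/\kappa)^{12d}\le\exp(C''d\log n)$, where $C''$ depends on $K$ and $\theta$.

*Condition (T3).* For $M\in\{0,1/\theta\}$, put $f_M(v):=(\widehat E_{\boldsymbol x}(|v^{\mathsf T}x|-M)_+^2)^{1/2}$. For fixed $v\in\mathcal V$, this is $N^{-1/2}$-Lipschitz in $\boldsymbol x\in\mathbb R^{nN}$. Its mean is at most $\sqrt K$ if $M=0$. If $M=1/\theta$, its mean is at most $\theta(E_{S^*}(v^{\mathsf T}x)^4)^{1/2}\le\sqrt3K\theta$. At each net point, it exceeds its mean by more than $\theta/2$ with probability at most $e^{-cN\theta^2}$.

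Suppose this happens at no net point. Then
$$\sup_{\mathcal V}f_0\le\sqrt K+\theta/2+\kappa\sup_{\mathcal V}f_0,$$
so $\sup_{\mathcal V}f_0\le2\sqrt K$. It follows that
$$\sup_{\mathcal V}f_{1/\theta}\le\sqrt3K\theta+\theta/2+2\kappa\sqrt K\le3K\theta.$$
This is (T3). By splitting the support, (T3) implies
$$\widehat E_{\boldsymbol x}(t^{\mathsf T}x)^2\le8K\|t\|^2\qquad\text{for every }8d\text{-sparse }t.\tag{14}$$

*Condition (T2).* At a fixed pair of net points, the deviations in (T2) exceed $\theta^2/(2\sqrt d)$ with probability at most $8e^{-cN\theta^4/d}$. By (14) and the Cauchy–Schwarz inequality, moving $(v,t)$ to its net pair changes them by at most $C\kappa$. This is at most $\theta^2/(2\sqrt d)$ if $c_1$ is small.

*Condition (T1).* By Hoeffding's inequality, it fails with probability at most $4n^2e^{-N\theta^4/(2d^2)}$.

A union bound proves the proposition. $\square$

### B.4 Proof of Proposition 4.2

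Here and in Section B.5, the constants do not depend on $\theta$. Write $E:=E_{S^*}$, $\Sigma:=(S^*)^{-1}$, $\Delta:=S'-S''$ and $r:=r(\Delta)$. Fix $S$ on the segment from $S''$ to $S'$, and put $D:=S-S^*$. Then $S$ and $\Delta$ are $4d$-sparse, and $D$ is $5d$-sparse. Applying Lemma A.1(c) to $\Delta$, $S'-S^*$ and $S''-S^*$, and using convexity, gives
$$|r(D)|_d\le2\theta,\quad\|D\|_2\le6\theta,\quad\|S\|_2\le2K,\quad\|\Delta\|_2\le3|r|_d,\quad|r|_d\le2\|\Delta\|_\star.\tag{15}$$
A dot denotes the derivative at $S$ in direction $\Delta$. We have
$$\dot H_{\boldsymbol x'}=(\Delta+E\dot\psi)+(\widehat E_{\boldsymbol x}-E)\dot\psi+(\widehat E_{\boldsymbol x'}-\widehat E_{\boldsymbol x})\dot\psi.$$
It suffices to bound the $\star$-norm of each of these three terms by $C\theta|r|_d$ and to integrate along the segment.

*Step 1: the population term.* With $G$ as in (6), we have $\dot G-\Delta=\Delta\Sigma D+D\Sigma\Delta$. The $i$-th row of this matrix has norm at most $K(r_i\|D\|_2+\|D_i\|\|\Delta\|_2)$. Similarly, $\|G_i\|\le(1+K\|D\|_2)\|D_i\|$. By (15) and Lemma A.1(a),
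$$\|\dot G-\Delta\|_\star\le C\theta|r|_d,\qquad\|\dot G\|_\star\le C|r|_d,\qquad\|G\|_\star\le C\theta.$$
Differentiating (6) gives
$$(\Delta+E\dot\psi)_{ij}=\Delta_{ij}-e^{-(G_{ii}+G_{jj})/2}\Big(\dot G_{ij}\cosh G_{ij}-\tfrac12(\dot G_{ii}+\dot G_{jj})\sinh G_{ij}\Big).$$
Its modulus is at most $|\Delta_{ij}-\dot G_{ij}|+C\theta|\dot G_{ij}|+C\|\dot G\|_\infty|G_{ij}|$. The required bound follows.

*Step 2: the sampling term.* Put $y:=Sx$, $z:=\Delta x$ and
$$g_{ij}(s,t):=a_{ij}\sin s\cos t+b_{ij}\cos s\sin t.$$
Then
$$\dot\psi_{ij}=\dot a_{ij}\cos y_i\cos y_j-\dot b_{ij}\sin y_i\sin y_j-z_i\,g_{ij}(y_i,y_j)-z_j\,g_{ji}(y_j,y_i).\tag{16}$$
The coefficients satisfy $|a_{ij}|\le C|S_{ij}|$, $|b_{ij}|\le C$ and $|\dot a_{ij}|+|\dot b_{ij}|\le C(r_i+r_j)$.

Each trigonometric product in (16) is a combination of sines and cosines of $(S_i\pm S_j)^{\mathsf T}x$. Moreover, $S_i\pm S_j\in\mathcal T$ and $\Delta_i\in r_i\mathcal V$. So (T2) gives
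$$\big|(\widehat E_{\boldsymbol x}-E)\dot\psi_{ij}\big|\le C\theta^2(r_i+r_j)/\sqrt d.\tag{17}$$
By Lemma A.1(b), the $\star$-norm is at most $C\theta^2|r|_d$.

*Step 3: reduction of the contamination term.* Let $\operatorname{Av}$ denote the average over the pairs $(x,x')=(x^k,x'^k)$. Put $y':=Sx'$, $z':=\Delta x'$ and
$$u_i:=\operatorname{Av}|y_i'-y_i|,\qquad q_i:=\operatorname{Av}|z_i'-z_i|,\qquad\omega_i:=\min\{1,|y_i'-y_i|\}.$$
By (4) and (15), $\|u\|\le2K\varepsilon$ and $\|q\|\le3\varepsilon|r|_d$. Since $\operatorname{Av}\omega_j^2\le u_j$, condition (T3) gives
$$\operatorname{Av}(|z_i|\,\omega_j)\le Cr_i\sqrt{u_j}\qquad\text{for all }i,j.\tag{18}$$

When $\boldsymbol x$ is replaced by $\boldsymbol x'$, the average of the first two terms of (16) changes by at most $C|r|_d(u_i+u_j)$. This contributes at most $C\sqrt d\,\varepsilon|r|_d=C\theta^4|r|_d$ to the $\star$-norm.

The last two terms of (16) are transposes of each other. Write
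$$\begin{aligned}z_i'g_{ij}(y_i',y_j')-z_ig_{ij}(y_i,y_j)={}&(z_i'-z_i)\,g_{ij}(y_i',y_j')\\&+z_i\big(g_{ij}(y_i',y_j')-g_{ij}(y_i',y_j)\big)\\&+z_i\big(g_{ij}(y_i',y_j)-g_{ij}(y_i,y_j)\big).\end{aligned}$$
The averages of the first two summands have modulus at most $Cq_i$ and $Cr_i\sqrt{u_j}$, respectively. Also,
$$\big|(\sqrt{u_j})_j\big|_d^2\le\sqrt d\,\|u\|\le2K\theta^4.$$
By Lemma A.1(b), these two matrices and their transposes have $\star$-norm at most $C\theta^2|r|_d$.

It remains to bound $\|M\|_\star$ and $\|M^{\mathsf T}\|_\star$, where $M$ is the average of the third summand:
$$M_{ij}:=\operatorname{Av}\Big[z_i\big(a_{ij}(\sin y_i'-\sin y_i)\cos y_j+b_{ij}(\cos y_i'-\cos y_i)\sin y_j\big)\Big].$$

*Step 4: a row bound for $M$.* We first show that
$$\operatorname{Av}\Big(\sum_j\gamma_j\sin y_j\Big)^2\le C\|\gamma\|^2\qquad\text{for every }d\text{-sparse }\gamma.\tag{19}$$
Put $y^*:=S^*x$, which has law $\mathrm N(0,S^*)$ under $P_{S^*}$. The function $\sum_j\gamma_j\sin y_j^*$ is odd and $\|\gamma\|$-Lipschitz in $y^*$. So its population second moment is at most $K\|\gamma\|^2$. By (T1), its empirical second moment differs from the population one by at most $(\sum_j|\gamma_j|)^2\theta^2/d\le\|\gamma\|^2$. Furthermore, (14) gives
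$$\operatorname{Av}\Big(\sum_j\gamma_j(\sin y_j-\sin y_j^*)\Big)^2\le\|\gamma\|^2\sum_{j:\gamma_j\ne0}\widehat E_{\boldsymbol x}(D_j^{\mathsf T}x)^2\le8K|r(D)|_d^2\|\gamma\|^2.$$
This proves (19).

Now let $\gamma$ be a $d$-sparse unit vector. Then $|\sum_j\gamma_ja_{ij}\cos y_j|\le C\|S_i\|\le C$, and (19) applies to the vector $(\gamma_jb_{ij})_j$. By the Cauchy–Schwarz inequality,
$$|\gamma^{\mathsf T}M_i|\le C\big(\operatorname{Av}z_i^2\omega_i^2\big)^{1/2}.$$
Since $|z_i|\omega_i\le r_i\omega_i/\theta+(|z_i|-r_i/\theta)_+$ and $u_i\le2K\theta^4$, condition (T3) yields
$$|M_i|_d\le Cr_i\big(\sqrt{u_i}/\theta+3K\theta\big)\le C\theta r_i.\tag{20}$$

*Step 5: conclusion.* Inequality (20) gives $\|M\|_\star\le C\theta|r|_d$. For the transpose, let $J$ index the $d$ largest coordinates of $u$. Write $M=M'+M''$, where $M'$ keeps the rows in $J$.

Any $d$ columns of $M'$ have total squared norm at most $\sum_{i\in J}|M_i|_d^2$. So (20) gives $\|M'^{\mathsf T}\|_\star\le C\theta|r|_d$.

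For $i\notin J$ we have $u_i\le\|u\|/\sqrt d\le2K\theta^4/d$. Then (18) gives $|M''_{ij}|\le C\theta^2r_i/\sqrt d$. By Lemma A.1(b), $\|M''^{\mathsf T}\|_\star\le C\theta^2|r|_d$. $\square$

### B.5 Proof of Theorem 4.1

We impose finitely many smallness conditions on $\theta$, each depending only on $K$.

If $\|S\|_2\le2K$, then $\psi_{ij}(S,x)$ is a $C$-Lipschitz function of $(y_i,y_j)$. So (4) and Lemma A.1(b) give, for arbitrary samples,
$$\|H_{\boldsymbol x'}(S)-H_{\boldsymbol x''}(S)\|_\star\le C\sqrt d\,\varrho(\boldsymbol x',\boldsymbol x'').\tag{21}$$

*Step 1: existence.* Let $\boldsymbol x$ be typical for $S^*$, and let $\varrho(\boldsymbol x,\boldsymbol x')<\varepsilon$. By (6) and (T1),
$$\zeta:=\|\widehat E_{\boldsymbol x}\psi(S^*,\cdot)\|_\infty\le C\theta^2/d.$$
With (21) and Lemma A.2, this gives $\|R(H_{\boldsymbol x'}(S^*))-S^*\|_\star\le C\theta^2$.

For small $\theta$, Proposition 4.2 and Lemma A.2 show that $R\circ H_{\boldsymbol x'}$ is $\frac12$-Lipschitz on $\mathcal B(S^*)$. It then maps this compact set into itself. By Banach's theorem it has a unique fixed point there, and this point is within $\star$-distance $C\theta^2$ of $S^*$.

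*Step 2: independence of $(\boldsymbol x,S^*)$.* Suppose $\boldsymbol x'$ is within $\varepsilon$ of two samples, typical for $S^{(1)}$ and $S^{(2)}$ respectively. Let $\Sigma^{(1)},\Sigma^{(2)}$ be the inverses of these matrices. For a $2d$-sparse unit vector $t$, condition (T2) gives
$$\big|e^{-t^{\mathsf T}\Sigma^{(1)}t/2}-e^{-t^{\mathsf T}\Sigma^{(2)}t/2}\big|\le2\theta^2/\sqrt d+2\varepsilon.$$
So every principal submatrix of $\Sigma^{(1)}-\Sigma^{(2)}$ of size at most $2d$ has spectral norm at most $C\theta^2/\sqrt d$.

Put $v:=S_i^{(1)}-S_i^{(2)}$. Then $\Sigma^{(1)}v=(\Sigma^{(2)}-\Sigma^{(1)})S_i^{(2)}$. The vectors $v$ and $S_i^{(2)}$ are supported on a common set of size at most $2d$. Hence
$$\|v\|^2/K\le v^{\mathsf T}(\Sigma^{(2)}-\Sigma^{(1)})S_i^{(2)}\le C\theta^2\|v\|/\sqrt d.$$
This holds for every $i$, so $\|S^{(1)}-S^{(2)}\|_\star\le C\theta^2$. For small $\theta$, the fixed point found near $S^{(2)}$ therefore lies in $\mathcal B(S^{(1)})$. By uniqueness, the two fixed points agree. This defines $S^\sharp$ and proves (a).

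Part (b) follows from the contraction property, (21) and Lemma A.2.

*Step 3: the entrywise bound.* Let $\mathcal B_\infty$ be the set of symmetric $2d$-sparse matrices $S$ with $\|S-S^*\|_\infty\le4\zeta$. For small $\theta$ we have $4d\zeta\le\theta$, so $\mathcal B_\infty\subseteq\mathcal B(S^*)$.

Let $S\in\mathcal B_\infty$ and $D:=S-S^*$. Then $\|D_i\|\le\sqrt{3d}\,\|D\|_\infty$, and thus
$$\|D\Sigma D\|_\infty\le3Kd\|D\|_\infty^2\le C\theta\zeta.$$
By (6),
$$\|S+E_{S^*}\psi(S,\cdot)-S^*\|_\infty\le\|D\Sigma D\|_\infty+C\|G\|_\infty^2\le C\theta\zeta.$$
Integrating (17) along the segment from $S^*$ to $S$ gives
$$\|(\widehat E_{\boldsymbol x}-E_{S^*})\psi(S,\cdot)\|_\infty\le\zeta+C\theta^2\zeta.$$
For small $\theta$, we conclude that $\|H_{\boldsymbol x}(S)-S^*\|_\infty\le2\zeta$. By Lemma A.2, $R\circ H_{\boldsymbol x}$ maps the closed set $\mathcal B_\infty$ into itself. Its iterates from $S^*$ converge to $S^\sharp(\boldsymbol x)$, which proves (c). $\square$

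### B.6 Proof of Theorem 4.2

*Step 1: uniform convexity of $\Gamma$.* Put $q:=2/(1+\alpha)$ and
$$\gamma:=q-1=\frac{1-\alpha}{1+\alpha}\ge\frac1{4\log(en/d)}.$$
Let $w,w'$ attain $\Gamma(S)$ and $\Gamma(S')$, and put $\bar w:=(w+w')/2\in\mathcal W$. Hölder's inequality gives, entry by entry,
$$\Big(\frac{|S_{ij}|^q+|S'_{ij}|^q}2\Big)^{2/q}\le\frac{\bar w_{ij}^{\alpha}}2\Big(\frac{S_{ij}^2}{w_{ij}^\alpha}+\frac{(S'_{ij})^2}{(w'_{ij})^\alpha}\Big).$$
Apply (11), divide by $\bar w_{ij}^\alpha$, and sum. Entries with $\bar w_{ij}=0$ vanish in both $S$ and $S'$. With $M:=(S+S')/2$ and $B:=(S-S')/2$, we obtain
$$\Gamma(M)+\gamma\,\Gamma(B)\le\tfrac12\big(\Gamma(S)+\Gamma(S')\big).$$
Since $\Gamma$ is also locally bounded, it is convex and continuous.

*Step 2: proof of (9).* Put $\mu:=1/(2K^2)$ and
$$f(S):=-\log\det S+\tfrac\mu2\big(\Gamma(S)-\|S\|^2\big).$$
On the feasible set, the Hessian of $-\log\det$ is at least $2\mu$. By Step 1,
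$$f(S)+f(S')-2f(M)\ge\mu\big(\|B\|^2+\gamma\,\Gamma(B)\big).$$
So (8) is strictly convex. Its feasible set is compact, so it has a unique minimizer.

Take $S=\Phi(A)$ and $S'=\Phi(A')$. Comparing each with the feasible point $M$ and adding gives
$$\mu\big(\|B\|^2+\gamma\,\Gamma(B)\big)\le\langle A'-A,B\rangle.$$
The right side is at most $\|A-A'\|\|B\|$, which gives the first bound in (9). By the weighted Cauchy–Schwarz inequality, it is also at most $\|A-A'\|_\circ\sqrt{\Gamma(B)}$. The left side is at least $2\mu\sqrt\gamma\,\|B\|\sqrt{\Gamma(B)}$. This gives the second bound.

*Step 3: proof of (10).* Let $S\in\mathcal S$, $U:=\Phi(A)$, $D:=U-S$ and $\beta:=\Gamma(U)-\|U\|^2$. The penalty vanishes at $S$. Optimality of $U$ and strong convexity of $-\log\det$ therefore give
$$\mu\|D\|^2+\tfrac\mu2\beta\le\langle S^{-1}-A,D\rangle\le\|A-S^{-1}\|_\circ\sqrt{\Gamma(D)}.$$
Let $w$ attain $\Gamma(U)$, and let $w^0\in\mathcal W$ be the indicator of the support of $S$. Use the weights $(w+w^0)/2$ in the definition of $\Gamma(D)$. They are at least $1/2$ on the support of $S$, and $D=U$ off that support. Hence
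$$\Gamma(D)\le2\|D\|^2+2\sum_{S_{ij}=0}\Big(\frac{U_{ij}^2}{w_{ij}^\alpha}-U_{ij}^2\Big)\le2\|D\|^2+2\beta.$$
Combining the two displays gives $\|D\|\le\sqrt{\Gamma(D)}\le(4/\mu)\|A-S^{-1}\|_\circ$. $\square$

### B.7 Proof of Theorem 5.1

(i) Consider the open $\varepsilon$-ball around a sample that is typical for $S^*$. On this ball, $W:=\operatorname{soft}(S^\sharp,\lambda)$ is $2d$-sparse, and
$$\|W-S^*\|_2\le2d\lambda+6\theta\le\frac1{2K}.$$
So $W$ has spectrum in $[1/(2K),2K]$ and a positive diagonal. Convex combinations with $I$ preserve both the spectral bounds and the sparsity.

Soft thresholding is entrywise $1$-Lipschitz. By Theorem 4.1(b) and Lemma A.1(c), $W$ is $C\sqrt d$-Lipschitz on the ball for the spectral norm. The function $\chi$ is Lipschitz with constant $2/\varepsilon\le C\sqrt d$, and $\|W-I\|_2\le2K$. Hence $\widehat T_N$ is $C\sqrt d$-Lipschitz on each such ball.

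On the open set $\{\varrho(\cdot,\mathcal G)>\varepsilon/2\}$, the map $\widehat T_N$ is constant. This set and the balls cover $\Omega$. Since $\varrho$ comes from a norm, subdividing line segments shows that $\widehat T_N$ is globally $C\sqrt d$-Lipschitz. Now apply Proposition 3.2.

(ii) Let $\zeta:=\|\widehat E_{\boldsymbol x}\psi(S,\cdot)\|_\infty$. Under $P_S$, the entries of $\psi(S,\cdot)$ are bounded by $C$ and centered. Therefore
$$\mathbb P^S(\zeta>s)\le2n^2e^{-cNs^2},\qquad\mathbb E^S\zeta^2\le C\log n/N.\tag{22}$$
If the sample is typical for $S$, then $\chi=1$, and Theorem 4.1(c) gives $\|\widehat T_N-S\|_\infty\le\lambda+4\zeta$. The difference is symmetric and $3d$-sparse, so its spectral norm is at most $3d(\lambda+4\zeta)$.

Otherwise the spectral error is at most $2K$. By Proposition 4.1, this case has probability at most $e^{-cN/d^2}\le Cd^2/N$. This proves (ii).

(iii) Choose $C_1$ so large that (22) gives $\mathbb P^S(4\zeta>\eta)\le\delta/2$. Then choose $C_2$ so large that $\eta\le1/(8Kd)$ and the sample is typical for $S$ with probability at least $1-\delta/2$. With probability at least $1-\delta$, we have $\widehat T_N=\operatorname{soft}(S^\sharp,\lambda)$ and $\|S^\sharp-S\|_\infty\le\eta$. Both claims follow. $\square$

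### B.8 Proof of Theorem 5.2

For $w\in\mathcal W$, Hölder's inequality gives $\sum_jw_{ij}^\alpha\le d(n/d)^{1-\alpha}\le2d$. Consequently,
$$\|B\|_\circ^2\le2\sum_i|B_i|_d^2,\qquad\text{and}\qquad\|B\|_\circ^2\le8d\|u\|^2\quad\text{if }|B_{ij}|\le u_i+u_j\text{ for all }i,j.\tag{23}$$

For two samples, define $u$ by (4) with $B=I$. The logarithm is $e^2$-Lipschitz on $[e^{-2},1]$, so
$$|\widehat A_N(\boldsymbol x)_{ij}-\widehat A_N(\boldsymbol x')_{ij}|\le e^2\sqrt K\,(u_i+u_j).$$
By (9) and (23), $\widehat U_N$ is Lipschitz from $\varrho$ to $\|\cdot\|$ with constant $4\sqrt8\,e^2K^{5/2}\sqrt{d\log(en/d)}$. Proposition 3.2 gives the first assertion.

Let $\Sigma:=S^{-1}$. Then
$$E_S\cos\frac{x_i\pm x_j}{\sqrt K}=\exp\Big(-\frac{\Sigma_{ii}+\Sigma_{jj}\pm2\Sigma_{ij}}{2K}\Big)\ge e^{-2}.$$
Substituting these values into the formula for $\widehat A_N$ gives $\Sigma$. Put $Z_{ij}:=|(\widehat A_N-\Sigma)_{ij}|/(e^2K)$. Hoeffding's inequality yields $\mathbb P^S(Z_{ij}>s)\le4e^{-Ns^2/2}$. With $h:=2\log(n/d)/N$, we obtain
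$$\mathbb E^S|Z_i|_d^2\le dh+\sum_j\mathbb E^S(Z_{ij}^2-h)_+\le dh+\frac{8n}Ne^{-Nh/2}\le\frac{8d\log(en/d)}N.$$
Now (10) and (23) give the second assertion, since $32e^2<237$. $\square$

### B.9 Proof of Proposition 5.1

The map $\pi$ is $2$-Lipschitz and vanishes on the ball of radius $\rho$. So $\|\pi(x)-\pi(y)\|\le(2/\rho)L_2(x,y)\|x-y\|$, and hence
$$\mathsf d_1(P\circ\pi^{-1},Q\circ\pi^{-1})\le(2/\rho)\,\mathsf d_2(P,Q).$$
This proves the stability claims.

Next, $\|\pi(x)-x\|\le\rho\,\mathbf 1\{\|x\|<2\rho\}$. If $4Kc_0^2\le e^{-5}$, the Chernoff bound $\mathbb P(\chi_n^2\le sn)\le(es)^{n/2}$, valid for $s\le1$, gives $P_S(\|x\|<2\rho)\le e^{-2n}$.

Both estimators are $C\sqrt n$-Lipschitz in the sample for their respective norms, since $d\log(en/d)\le n$. Their mean errors therefore increase by at most $Cc_0\,ne^{-2n}$. This is at most $e^{-n}/10$ if $c_0$ is small enough. $\square$
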